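# Local convergence and attainable accuracy of inexact Rayleigh quotient-type methods in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.**
The inexact Rayleigh quotient iteration refines an eigenpair of a symmetric matrix by applying the Conjugate Residuals method (MINRES) to a system that becomes singular to working precision. We analyze this process in floating-point arithmetic, without reorthogonalization or projections, and with or without the preconditioning strategy of Simoncini and Eldén. We first show that one rounding error in the shift can destroy the geometric convergence of the inner iteration. We then set the first Lanczos coefficient to zero and stop the inner iteration on a computable residual estimate. For the smallest eigenvalue, we prove that the residual is then reduced to the local rounding error times a polynomial in the inverse gap and the number of inner steps. A variant of the same cost applies to every eigenvalue, including interior and multiple ones, and loses no such factor; without preconditioning it is backward stable. For both methods, the bound on the total number of inner steps has the leading term of the exact-arithmetic Chebyshev bound with the eigenvalue known. The results are local: the initial residual and the rounding errors must be small in terms of the gap and the number of inner steps. With preconditioning, one further constant enters the hypotheses and the accuracy.

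*AMS subject classification:* 65F15, 65F10, 65G50.

*Key words:* Inexact Rayleigh quotient iteration, Newton method, MINRES, rounding errors, preconditioning.

## 1 Introduction.

We are concerned with improving a good approximate eigenpair of a large real symmetric matrix $A$ that can be multiplied by vectors but not factorized. The inexact Rayleigh quotient iteration (RQI) does this by applying a Krylov subspace solver to $(A-\theta I)w=z$, where $z$ is the current vector and $\theta$ its Rayleigh quotient. Simoncini and Eldén [19] proved that, with a Galerkin solver, this is equivalent to a Newton method whose linear system is well conditioned. They also argued that the nearly singular system can be passed as it stands to the Conjugate Residuals (CR) method, and they showed how to precondition it. Their analysis, and its refinements in [1, 7, 22], assume exact arithmetic.

When the system is solved by a backward stable factorization, its near singularity is known to be harmless [18]. That argument does not apply to a Krylov solver with short recurrences, and three difficulties arise.

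1. The small eigenvalue of $A-\theta I$ is of the order of the squared eigenvector error. Once half of the digits are correct, it is no larger than the rounding error in $\theta$.
2. The Lanczos process loses orthogonality in the direction of converged Ritz vectors [14]. Here it is started from a nearly converged one.
3. The known bound for the effect of rounding on the MINRES residual grows with the square of the condition number [20]. Here the condition number may exceed the reciprocal of the unit roundoff.

The aim of this paper is a convergence theorem that takes all three into account.

In Section 2 we describe the CR method and a Newton-type variant. In Section 3 we show that the first difficulty is real: a rounded shift can limit the gain of $m$ inner steps to a factor proportional to $m$. The remedy is to replace one computed scalar by zero. Sections 4 and 5 show that, near an eigenvector and with a suitable stopping test, the other two difficulties are then harmless. No second copy of the wanted eigenvalue appears before the test is satisfied. As a consequence, one of the two large factors in the MINRES error bound is replaced by the inverse gap.

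The main result is Theorem 6.1. Let $\nu$ bound the rounding error of one step, let $\gamma$ be the relative gap, and let $M$ bound the length of one inner iteration. Suppose that $\nu$ and the initial residual are small in terms of $\gamma$ and $1/M$. Without preconditioning, the CR method then attains a residual $O(M\nu/\gamma^2)$ for the smallest eigenvalue, and the Newton variant attains $O(\nu)$ for any eigenvalue. To leading order, neither rounding errors nor restarts add to the Chebyshev iteration count. The theorem also covers the preconditioned methods. Earlier work is discussed further in Section 7.

We use the 2-norm, and $e_j$ is the $j$th column of the identity. Vectors are padded with zeros when necessary. For a coefficient vector $a$ we write $a'=a-a_1e_1$. For a compact set $\Omega\subset\mathbb R\setminus\{0\}$ we put
$$
E_k(\Omega)=\min\Big\{\max_{x\in\Omega}|\pi(x)|:\ \deg\pi\le k,\ \pi(0)=1\Big\}.
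$$
Multiple eigenvalues are allowed, so Hermitian matrices are covered by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

## 2 The CR method and a Newton variant.

Let $P=L^TL$ be a positive definite preconditioner, possibly $P=I$, and let
$$
C(\theta)=L^{-T}(A-\theta I)L^{-1}.
$$
A unit vector $z$ represents the approximate eigenvector $L^{-1}z$, whose Rayleigh quotient $\theta$ solves $z^TC(\theta)z=0$. With $C=C(\theta)$, the inner system is
$$
Cw=z. \tag{2.1}
$$
This is the usual RQI system if $P=I$, and it is the preconditioned system [19, (6.4)] in general.

The Lanczos process started from $v_1=z$ gives $CV_k=V_{k+1}T_k$. The tridiagonal matrix $T_k$ has size $(k+1)\times k$, diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j$. In exact arithmetic $\alpha_1=0$, and
$$
\omega:=\beta_1
$$
is the eigenvalue residual norm $\|Cz\|$. **In both methods below, $\alpha_1$ is set to zero instead of being computed.**

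As in [17] and [19, Appendix A], Givens rotations give $T_k=Q_k[R_k;0]$. Direction vectors $D_k=[d_1,\dots,d_k]$ are obtained from the three-term recurrence $D_kR_k=V_k$, and $s^{(k)}=D_kt^{(k)}$ is accumulated one term at a time. We consider two choices of $t^{(k)}=(t_1,\dots,t_k)^T$.

*The CR method.* Here $t^{(k)}$ holds the first $k$ entries of $Q_k^Te_1$, and $w^{(k)}=s^{(k)}$. Given an inner tolerance $\tau$, we stop when
$$
w^{(k)}\ne0\quad\text{and}\quad\|t^{(k)}\|\le\tau\|w^{(k)}\|. \tag{2.2}
$$
In exact arithmetic $\|t^{(k)}\|/\|w^{(k)}\|$ is the eigenvalue residual bound [19, (5.3)].

*The Newton variant.* Here $R_k^Tt^{(k)}=e_1$, and $v_1$ is replaced by zero in the recurrence for $D_k$. We set $w^{(k)}=z+s^{(k)}/\|t^{(k)}\|^2$ and stop when
$$
1/\|t^{(k)}\|\le\tau. \tag{2.3}
$$
In exact arithmetic this iterate minimizes $\|C(z+d)\|$ over the corrections $d\perp z$ in the Krylov subspace, and the minimum is $1/\|t^{(k)}\|$. It is thus a Newton-type correction, although no projection is applied.

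The outer iteration has two parameters, $\mathrm{tol}$ and $b$. Given $z_i$, it computes $\theta_i$ and $\omega_i$, and it returns $z_i$ if $\omega_i\le\mathrm{tol}$. Otherwise it runs the inner iteration with
$$
\tau_i=\max\{\mathrm{tol},\ \omega_i^2/b\} \tag{2.4}
$$
and normalizes the result to obtain $z_{i+1}$. If $\tau_i=\mathrm{tol}$, it returns $z_{i+1}$. The complete algorithm is given in Appendix A.

## 3 On the inner system with a rounded shift.

Setting $\alpha_1=0$ changes $T_k$ only at the level of rounding errors. The next result shows why it matters. It describes the ordinary CR method when the shift coincides with the smallest eigenvalue.

**Proposition 3.1.** *Let the spectrum of $C$ lie in $\{0\}\cup[\gamma,1]$, $\gamma>0$, and let $z$ be a unit vector. Let $w^{(m)}$ be the exact CR iterate for $Cw=z$, where $m\ge1$ is at most the number of distinct nonzero eigenvalues present in $z$. Then*
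$$
\|w^{(m)}\|\le\frac{m+1}{\gamma},\qquad
\frac{\|Cw^{(m)}\|}{\|w^{(m)}\|}\ge\frac{\gamma\,\big(1-E_m([\gamma,1])\big)}{m+1}\,\|Cz\|.
$$

*Proof.* Write $z=y+u$, with $y$ in the null space and $u$ in the range of $C$. The residual is $\pi(C)z=y+\pi(C)u$, where $\pi(0)=1$. Hence $\pi$ is the CR polynomial of a positive definite system with right-hand side $u$, and its zeros lie in $[\gamma,1]$. We have
$$
w^{(m)}=-\pi'(0)y+C^{+}(u-\pi(C)u),
$$
with $|\pi'(0)|\le m/\gamma$ and $\|u-\pi(C)u\|\le\|u\|$. This gives the first bound. The second follows from $\|Cw^{(m)}\|=\|u-\pi(C)u\|\ge(1-E_m([\gamma,1]))\|u\|$ and $\|u\|\ge\|Cz\|$. □

Take $P=I$. The Rayleigh quotient of $z$ differs from the eigenvalue by at most $\|u\|^2$. Once $\|u\|$ is below the square root of the unit roundoff, a single rounding error in $\theta$ can therefore produce the situation of the proposition. This happens, for instance, when the eigenvalue is a machine number and $\theta$ is rounded to it. The eigenvalue residual then decreases no faster than a multiple of $1/m$. Moreover, the norm condition in the stopping test [19, (7.2)] cannot be met in fewer than about $\gamma/\|Cz\|$ steps.

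For an interior eigenvalue the CR method can fail even in exact arithmetic. If $C=\operatorname{diag}(-1,0,1)$ and $z$ is proportional to $(\xi,1,\xi)^T$ with $\xi\ne0$, then $\alpha_1=0$ and $w^{(2)}=Cz$, which is orthogonal to the wanted eigenvector. This is the reason for introducing the Newton variant.

## 4 The computed recurrences.

From now on all quantities are the computed ones, except that $z$ and the $v_j$ denote the stored vectors scaled exactly to unit length. The problem is scaled so that $\|C\|\le1$. We assume that the local errors are bounded by one number $\nu$, in the following sense.

*Lanczos process.* With $\beta_0=0$, $\alpha_1=0$ and $\beta_j>0$ for $j\ge1$,
$$
Cv_j=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}+f_j,\qquad
\|f_j\|\le\nu,\qquad\beta_j|v_j^Tv_{j+1}|\le\nu. \tag{4.1}
$$
For $j=1$ this implies $|z^TCz|\le2\nu$, and it allows for the error in the shift. A vanishing $\beta_j$ may be replaced by a tiny positive number, with any unit vector $v_{j+1}$.

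*Factorization.* There is an exactly orthogonal $Q_k$ such that
$$
\hat T_k:=T_k+\Xi_k=Q_k[R_k;0],\qquad\|\Xi_ke_j\|\le\nu\|T_ke_j\|. \tag{4.2}
$$
The matrix $R_k=(r_{ij})$ is nonsingular and upper triangular with three diagonals. The $j$th columns of $R_k$ and $\Xi_k$ do not depend on $k$.

*Coefficients.* With $t^\circ$ the first $k$ entries of $Q_k^Te_1$,
$$
\|t^{(k)}-t^\circ\|\le k\nu\|t^\circ\|\quad\text{(CR)},\qquad R_k^Tt^{(k)}=e_1\quad\text{(Newton)}. \tag{4.3}
$$

*Vector updates.* Let $v_j^0=v_j$, except that $v_1^0=0$ in the Newton variant. With $d_0=d_{-1}=s^{(0)}=0$,
$$
\begin{aligned}
r_{jj}d_j+r_{j-1,j}d_{j-1}+r_{j-2,j}d_{j-2}&=v_j^0+p_j,&
\|p_j\|&\le\nu(\|v_j^0\|+\|d_{j-1}\|+\|d_{j-2}\|),\\
s^{(j)}&=s^{(j-1)}+t_jd_j+q_j,&
\|q_j\|&\le\nu(\|s^{(j-1)}\|+|t_j|\,\|d_j\|).
\end{aligned} \tag{4.4}
$$
The Newton iterate is formed with error at most $\nu(1+k\|s^{(k)}\|/\|t^{(k)}\|^2)$, and the final normalization has error at most $\nu$. The tests (2.2) and (2.3) may err by a factor two: the iteration must stop if the test holds with $\tau/2$, and it may stop only if the test holds with $2\tau$.

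Barring overflow and underflow, these are the standard local error bounds. For (4.1) see Paige [13], and for the rotations see [6, Chapter 19]. The forward substitution in (4.3) is exact after a relative perturbation of the entries of $R_k$, which is absorbed in $\Xi_k$ and $p_j$. For $P=I$, the number $\nu$ is a modest multiple of the error in one matrix-vector product or inner product. With a preconditioner it includes the errors in applying $L^{-1}$ and $L^{-T}$. No global orthogonality of the $v_j$ is assumed.

We shall need the following form of the backward error theory of Greenbaum [5] and Paige [15, 16].

**Lemma 4.1.** *Assume (4.1) for $j\le m$, and let $U$ be the strictly upper triangular part of $V_{m+1}^TV_{m+1}$.*

*(a) For $a\in\mathbb R^m$ we have $UT_ma=T_mUa+\Delta a$, where $\|\Delta\|\le2m\nu$ and $\|\Delta e_1\|\le\nu$.*

*(b) There are a matrix $W$ with $m+1$ orthonormal columns and a symmetric matrix $\tilde C=I_{m+1}\otimes C+H$ such that*
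$$
\tilde CWa=WT_ma\qquad(a\in\mathbb R^m).
$$
*Moreover, $\tilde z:=We_1=[z;0;\dots;0]$, $\|H\|\le25m^2\nu$ and $\|H\tilde z\|\le3\nu$.*

*Proof.* See Appendix B. □

The last bound does not depend on $m$. This is what makes a final residual of order $\nu$ possible.

## 5 Eigenvalue residual bounds.

In this section we study one inner iteration. Let $M\ge2$ be an integer, and let $m$ be the number of steps taken, cut off at $M$. Put $\eta=25M^2\nu$. Let $0<\gamma\le1$, and let $\Omega$ be a compact subset of $\{|x|\ge\gamma\}$. We assume that $\|C\|\le1$ and that
$$
\text{each eigenvalue of $C$ lies in $[-\mu,\mu]$ or has its $\eta$-neighborhood in $\Omega$.} \tag{5.1}
$$
The case $\mu=0$ is allowed. We further assume that
$$
M^4\nu\le\frac{\gamma^2}{K},\qquad M\omega\le\frac\gamma K,\qquad K\varphi\le\tau\le\omega,
\qquad\text{where}\quad\varphi=\nu+\mu+\frac{\omega^2}{\gamma^2}. \tag{5.2}
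$$
Here $K$ is a sufficiently large absolute constant. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$ that does not depend on $K$. Indices on $V$, $T$, $R$ and $\Xi$ are dropped when they are clear.

With $\delta=\mu+\eta$, the assumptions give
$$
M\delta\lesssim\frac\gamma K,\qquad
\frac{M^2\nu\omega}{\gamma^2}\le\frac{M^4\nu^2}{\gamma^2}+\frac{\omega^2}{\gamma^2}\le\varphi,\qquad
\frac{\delta\omega}{\gamma}\lesssim\varphi. \tag{5.3}
$$
The spectrum of the matrix $\tilde C$ of Lemma 4.1 lies in $[-\delta,\delta]\cup\Omega$. Also $\|T\|\le\|\tilde C\|\le2$, so that $\|\Xi\|\le2\sqrt M\nu$.

Let $\Pi$ be the spectral projector of $\tilde C$ for $[-\delta,\delta]$, and $\Pi_0$ that of $I\otimes C$ for $[-\mu,\mu]$. The $\sin\theta$ theorem [4] gives $\|\Pi(I-\Pi_0)\|\le\eta/(\gamma-\delta)$. Since $\|Cz\|\le\omega+\nu$,
$$
\|\Pi\tilde C\tilde z\|\le\|H\tilde z\|+\mu+\frac{\eta(\omega+\nu)}{\gamma-\delta}\lesssim\varphi. \tag{5.4}
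$$

We next separate the nearly singular direction of $R_k$ from the others. Let
$$
\rho_k=\min\{\|R_ka\|:\ a\in\mathbb R^k,\ a_1=1\},
$$
and let $h^{(k)}$ be the minimizer. The $\rho_k$ are positive and nonincreasing, and $\omega/2\le\rho_1\le2\omega$. By minimality, $R_kh^{(k)}$ is orthogonal to $R_ku$ whenever $u_1=0$. Thus
$$
a=a_1h^{(k)}+u,\qquad u_1=0,\qquad\|R_ka\|^2=a_1^2\rho_k^2+\|R_ku\|^2 \tag{5.5}
$$
for every $a\in\mathbb R^k$. We put $\|a\|_R=\|R_ka\|/\rho_k$.

We call step $k$ *regular* if $\|R_ku\|\ge\frac\gamma4\|u\|$ for all $u\in\mathbb R^k$ with $u_1=0$. This says that the computed Newton equation is well conditioned. Step 1 is regular, and so is every step that precedes a regular one.

**Lemma 5.1.** *If step $k\le m$ is regular, then for $a\in\mathbb R^k$ and $2\le j\le k$,*
$$
|a_1|\le\|a\|_R,\qquad\|(a_j,\dots,a_k)\|\le\frac{8\rho_{j-1}}\gamma\|a\|_R,\qquad\|a'\|\le\frac{16\omega}{\gamma}\|a\|_R. \tag{5.6}
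$$
*Moreover,*
$$
\|\Xi a\|\lesssim\frac{\sqrt M\nu\omega}{\gamma}\|a\|_R\le\nu\|a\|_R,\qquad
\|CVa-V\hat Ta\|\lesssim\nu\|a\|_R. \tag{5.7}
$$

*Proof.* The first bound follows from (5.5). Applying (5.5) to $h^{(j-1)}$ gives $\|R_k(h^{(j-1)}-h^{(k)})\|\le\rho_{j-1}$. By regularity, the entries $j,\dots,k$ of $h^{(k)}$ therefore have norm at most $4\rho_{j-1}/\gamma$. The vector $u$ in (5.5) has norm at most $4\rho_k\|a\|_R/\gamma$. Together these prove the second bound, and $j=2$ gives the third.

By (4.2), $\|\Xi a\|\le\nu\omega|a_1|+2\sqrt M\nu\|a'\|$. Finally,
$$
\|CVa-V\hat Ta\|\le\nu(|a_1|+\sqrt M\|a'\|)+\sqrt{M+1}\,\|\Xi a\|,
$$
and $M\omega\le\gamma$. □

The matrix $\tilde C$ has many eigenvalues near zero, so regularity may eventually be lost. The next lemma shows that this cannot happen before $\rho_k$ has reached the level $\varphi$. It also bounds the number of steps needed to reach that level.

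**Lemma 5.2.** *There is an absolute constant $K_1$, independent of $K$, such that the following hold for every regular step $k\le m$.*

*(a) If $k<m$ and $\rho_k\ge K_1\varphi$, then step $k+1$ is regular.*

*(b) $\rho_k\lesssim\varphi+\omega E_{k-1}(\Omega)$.*

*Proof.* (a) Let $x=T_ka$ with $a\in\mathbb R^k$. By (5.7), $\|x\|\ge\frac12\rho_k\|a\|_R$ if $K_1$ is large. Since $Wx=\tilde CWa$, the bounds (5.3), (5.4) and (5.6) give
$$
\|\Pi Wx\|\le|a_1|\,\|\Pi\tilde C\tilde z\|+\delta\|a'\|\lesssim\varphi\|a\|_R.
$$
For large $K_1$ we obtain $\|\Pi Wx\|\le\frac12\|x\|$, and hence
$$
\|T_{k+1}x\|=\|\tilde CWx\|\ge\gamma\|(I-\Pi)Wx\|\ge\tfrac\gamma2\|x\|.
$$
These vectors $x$ fill a hyperplane of $\mathbb R^{k+1}$. If $u\in\mathbb R^{k+1}$ is a unit vector with $u_1=0$, the hyperplane contains a unit vector of $\operatorname{span}\{e_1,u\}$. Therefore $\gamma/2\le\omega+\|T_{k+1}u\|$, and
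$$
\|R_{k+1}u\|\ge\gamma/2-\omega-2\sqrt M\nu\ge\gamma/4.
$$

(b) Let $\pi(x)=\prod_{l=1}^{k-1}(1-c_lx)$ attain $E_{k-1}(\Omega)$. Replace each $c_l$ by its real part, and then by the nearest point of $[-1/\gamma,1/\gamma]$. Neither change increases $|\pi|$ on $\Omega$. By (5.3) we may thus assume that $\frac12\le\pi\le2$ on $[-\delta,\delta]$.

By Lemma 4.1, $\pi(\tilde C)\tilde z=Wa$ for some $a\in\mathbb R^k$. Since $\|\tilde C\tilde z\|=\omega$, (5.4) gives
$$
\|Ta\|=\|\pi(\tilde C)\tilde C\tilde z\|\lesssim\varphi+\omega E_{k-1}(\Omega).
$$
Also $\|(I-\Pi)\tilde z\|\le\omega/\gamma$, so that $\|a\|\ge\frac12\|\Pi\tilde z\|\ge\frac14$. By (5.6), $\|a\|_R\ge\frac18$. The claim now follows from $\rho_k\|a\|_R\le\|Ta\|+\|\Xi a\|$ and (5.7). □

We turn to the vector updates. Let $V^0=[v_1^0,\dots,v_k^0]$. Put $\ell=1$ for the CR method and $\ell=\sqrt M\omega/\gamma$ for the Newton variant.

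**Lemma 5.3.** *If step $k\le m$ is regular, then*
$$
\|s^{(k)}-V^0R_k^{-1}t^{(k)}\|\lesssim\frac{M\nu\ell}{\gamma\rho_k}\,\|t^{(k)}\|. \tag{5.8}
$$

*Proof.* By (5.6), $\|V^0a\|\le16\ell\|a\|_R$ for both methods. Assume inductively that $\|d_j\|\le17\ell/\rho_j$ for $j<k$. Since $\rho_{j-1}\le2\omega\le2\ell$, (4.4) gives
$$
\|p_1\|\le\nu\ell,\qquad\|p_j\|\lesssim\nu\ell/\rho_{j-1}\quad(2\le j\le k).
$$
The factor $1/\rho_{j-1}$ cancels against the bound for $|a_j|$ in (5.6). Thus, for every $a\in\mathbb R^k$,
$$
\|D_kR_ka-V^0a\|\le\sum_j\|p_j\|\,|a_j|\lesssim\frac{M\nu\ell}{\gamma}\|a\|_R. \tag{5.9}
$$
As $M\nu/\gamma\le1/K$, it follows that $\|D_kt\|\le17\ell\|t\|/\rho_k$ for every $t\in\mathbb R^k$. Taking $t=e_k$ completes the induction.

The numbers $\|t^{(j)}\|/\rho_j$ are nondecreasing. A second induction in (4.4) therefore gives $\|q_j\|\le35\nu\ell\|t^{(j)}\|/\rho_j$ and $\|s^{(j)}\|\le18\ell\|t^{(j)}\|/\rho_j$. Adding $\sum_j\|q_j\|$ to (5.9), with $a=R_k^{-1}t^{(k)}$, proves (5.8). □

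At a regular step, $\rho_k$ is comparable to the smallest singular value of $R_k$. An estimate by norms alone, as in [20], would have $\rho_k^2$ in the denominator of (5.8). The improvement to $\gamma\rho_k$ occurs because the large local errors are multiplied by correspondingly small coefficients.

**Theorem 5.4.** *There is an absolute constant $K$ with the following property. Assume the error model of Section 4, $\|C\|\le1$, (5.1) and (5.2), and let $k\le M$.*

*(a) If $\omega E_{k-1}(\Omega)\le\tau/K$, the Newton variant stops within $k$ steps, with a vector $w\ne0$ such that*
$$
\|Cw\|\le K\tau\|w\|.
$$

*(b) Assume in addition that $\Omega\subset(0,\infty)$ and*
$$
\tau\ge K\Big(\frac\varphi\gamma+\frac{\sqrt M\nu}{\gamma^2}\Big). \tag{5.10}
$$
*If $\omega E_{k-1}(\Omega)\le\gamma\tau/K$, the CR method stops within $k$ steps, with a vector $w\ne0$ such that*
$$
\|Cw\|\le K\sqrt M\,\tau\|w\|.
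$$

*Proof.* (a) By (4.3), $a_1=(t^{(j)})^TR_ja$ for all $a\in\mathbb R^j$. Hence
$$
\rho_j=1/\|t^{(j)}\|,\qquad h^{(j)}=\rho_j^2R_j^{-1}t^{(j)}.
$$
If the iteration does not stop at step $j$, then $\rho_j>\tau/2\ge K_1\varphi$. By Lemma 5.2(a), all steps up to and including the last one are regular. By Lemma 5.2(b), the iteration stops at a step $m\le k$.

Write $h=h^{(m)}$ and $\rho=\rho_m\le2\tau$, and note that $\|h\|_R=1$. Lemma 5.3 and (5.3) give
$$
\|w-Vh\|\lesssim\nu+M^{3/2}\nu\omega/\gamma^2\lesssim\varphi.
$$
Since $\|Vh\|\ge1-\sqrt M\|h'\|$, we have $\|w\|\ge\frac12$. Put $x=\hat Th$. By (5.7),
$$
\|Cw\|\lesssim\|Vx\|+\varphi.
$$

It remains to bound $\|Vx\|^2=\rho^2+2x^TUx$. By Lemma 4.1(a),
$$
Ux=\hat TUh+(\Delta h+U\Xi h-\Xi Uh).
$$
We have $\|U\|\le M$ and $Uh=Uh'$. By (5.6), (5.7) and (5.3), the term in parentheses has norm $\lesssim\nu+M^{3/2}\nu\omega/\gamma\lesssim\varphi$. Moreover, $\hat T^Tx=R^TRh=\rho^2e_1$, so that
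$$
|x^T\hat TUh|=\rho^2|e_1^TUh'|\le\rho^2\sqrt M\|h'\|\le\rho^2.
$$
Thus $\|Vx\|^2\lesssim\rho^2+\rho\varphi$, and $\|Cw\|\lesssim\tau\|w\|$.

(b) Let $c_1=10^{-4}$. We first claim that
$$
\text{if step $j$ is regular and }\rho_j\le c_1\gamma\tau,\text{ then }t^{(j)}\ne0\text{ and }\|t^{(j)}\|\le2\rho_j\|w^{(j)}\|. \tag{5.11}
$$
Note that $j\ge2$ here, since $\rho_1\ge\omega/2$. We drop the index $j$.

By (5.7) and (5.10), $\|Th\|\le2c_1\gamma\omega$. Since $\alpha_1=0$, we have $Te_1=\omega e_2$. Hence $\|Th'\|\ge\frac34\omega$ and
$$
-\omega h_2=(h')^TTh'-(h')^TTh.
$$
The spectrum of $\tilde C$ lies in $[-\delta,2]$, and $x\ge x^2/2-2\delta$ on this interval. Applying this inequality to the vector $Wh'$ gives
$$
(h')^TTh'\ge\tfrac12\|Th'\|^2-2\delta\|h'\|^2.
$$
By (5.2) and (5.10), $\delta\lesssim\gamma^2/K$. Using $\|h'\|\le16\omega/\gamma$, we find
$$
-\omega h_2\ge\Big(\frac9{32}-\frac{512\,\delta}{\gamma^2}-32c_1\Big)\omega^2\ge\frac{\omega^2}4.
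$$

Using $\alpha_1=0$ once more, we have
$$
R^Tt^\circ=\hat T^Te_1=\omega e_2+\Xi^Te_1.
$$
By (5.10), this vector has norm at most $2\omega$. Its inner product with $h$ has modulus at least $\omega^2/4-\|\Xi h\|\ge\omega^2/5$. Thus the component of $t^\circ$ along the unit vector $Rh/\rho$ has modulus at least
$$
\frac{\omega^2}{5\rho}\ge\frac{\omega}{5c_1\gamma}.
$$
By (5.5), the orthogonal component is $Ru$ for some $u$ with $u_1=0$. Regularity gives
$$
\|Ru\|^2=u^TR^Tt^\circ\le\frac4\gamma\|Ru\|\cdot2\omega,
$$
so $\|Ru\|\le8\omega/\gamma$. The tangent of the acute angle between $t^\circ$ and $Rh$ is therefore at most $40c_1$.

Let $y=R^{-1}t$. By (4.3) and (5.5) we obtain $t\ne0$ and
$$
|y_1|\rho=|t^TRh|/\rho\ge0.9\|t\|,
$$
that is, $|y_1|\ge0.9\|y\|_R$. Now (5.6) and Lemma 5.3 give
$$
\|w\|\ge|y_1|-\sqrt M\|y'\|-\|w-Vy\|\ge\tfrac12\|y\|_R=\frac{\|t\|}{2\rho},
$$
which proves (5.11).

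In the situation of (5.11) the iteration must stop. Hence at every regular step at which it does not stop, $\rho_j>c_1\gamma\tau\ge K_1\varphi$. By Lemma 5.2, all steps are regular and the iteration stops at a step $m\le k$.

At that step $\|t\|\le2\tau\|w\|$. We also have $\|y\|_R=\|t\|/\rho_m\lesssim\|w\|/\gamma$. This follows from the preceding inequality if $\rho_m>c_1\gamma\tau$, and from (5.11) otherwise. Finally, $\|\hat Ty\|=\|t\|$, so (5.7), (5.8) and (5.10) yield
$$
\|Cw\|\lesssim\sqrt M\|t\|+\frac{M\nu}\gamma\|y\|_R
\lesssim\Big(\sqrt M\tau+\frac{M\nu}{\gamma^2}\Big)\|w\|\lesssim\sqrt M\tau\|w\|.\qquad\square
$$

The proof explains the role of $\alpha_1$. The weight of the wanted direction in the CR iterate is governed by $e_1^TTh=\alpha_1+\omega h_2$. A computed $\alpha_1$ of size $\nu$ can cancel the second term, which is of order $\omega^2$. With $\alpha_1=0$ this cancellation is excluded, however small $\omega^2$ is compared with $\nu$.

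## 6 Convergence and cost of the outer iteration.

Let $\lambda$ be the wanted eigenvalue, and scale the problem so that $\|C(\lambda)\|\le\frac12$. We measure the error of a unit vector by
$$
\varepsilon(z)=\|C(\lambda)z\|,
$$
and we write $\varepsilon_i=\varepsilon(z_i)$. For $P=I$ this is the backward error of the pair $(\lambda,z)$. The preconditioner enters through the spectrum of $C(\lambda)$ and through
$$
\chi=\|P^{-1}\|\max\{y^TPy:\ Ay=\lambda y,\ \|y\|=1\}\ge1.
$$
We have $\chi=1$ if $P=I$. If $\lambda$ is the smallest eigenvalue and $P\le A\le\kappa P$, up to a scaling of $P$, then $\chi\le\kappa$.

Let $0<\gamma\le1$, and let $\Omega\subset\{|x|\ge\gamma\}$ be a compact set with
$$
E_k(\Omega)\le\Gamma e^{-gk}\qquad(k\ge0),
$$
where $g>0$. For $\Omega=[\gamma,1]$, Chebyshev polynomials give $\Gamma=2$ and $g=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\ge2\sqrt\gamma$. For $\Omega=[-1,-\gamma]\cup[\gamma,1]$ with $\gamma\le\frac12$, they give $\Gamma=4$ and $g=\gamma$. We put
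$$
M=1+\big\lceil g^{-1}\log(\Gamma/\mathrm{tol})\big\rceil.
$$

**Theorem 6.1.** *There is an absolute constant $K_*$ with the following property. Assume the error model of Section 4 at every outer step. Let $0<\mathrm{tol}\le\varepsilon_0$, and let $\Omega$ contain all points within distance*
$$
25M^2\nu+4\chi(\varepsilon_0^2/\gamma+2\nu)
$$
*of the nonzero eigenvalues of $C(\lambda)$. Consider one of the following two cases.*

*(a) The Newton variant is used, $\lambda$ is any eigenvalue, $\sigma=1$, and*
$$
\mathrm{tol}\ge K_*\chi\nu,\qquad 0<b\le\frac{\gamma^2}{K_*\chi}.
$$

*(b) The CR method is used, $\lambda$ is the smallest eigenvalue, $\Omega\subset(0,\infty)$, $\sigma=\sqrt M$, and*
$$
\mathrm{tol}\ge\frac{K_*\chi\sqrt M\nu}{\gamma^2},\qquad 0<b\le\frac{\gamma^3}{K_*\chi}.
$$

*Suppose that*
$$
M^4\nu\le\frac{\gamma^2}{K_*},\qquad\varepsilon_0\le\frac1{K_*}\min\Big\{\frac b\sigma,\frac\gamma M\Big\}. \tag{6.1}
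$$
*Then the algorithm terminates after $J\le1+\log_2\log_2(1/\mathrm{tol})$ inner solves, and it returns a vector $z$ with*
$$
\varepsilon(z)\le K_*\sigma\,\mathrm{tol}.
$$
*The total number of steps in these solves is at most*
$$
\frac1g\log\frac{\varepsilon_0}{\mathrm{tol}}+J\Big(2+\frac1g\log\frac{K_*\Gamma M}{\gamma}\Big). \tag{6.2}
$$
*In case (a) the factor $M/\gamma$ in (6.2) can be omitted.*

*Proof.* Let $K$ be the constant of Theorem 5.4, and take $K_*$ large in terms of $K$. Consider an outer step with $\varepsilon_i\le\varepsilon_0$.

The sine of the angle $\psi$ between $z_i$ and the null space of $C(\lambda)$ is at most $\varepsilon_i/\gamma$. By the definition of $\chi$ and by (6.1),
$$
\|L^{-1}z_i\|\ge\|L^{-1}\|\Big(\frac{\cos\psi}{\sqrt\chi}-\sin\psi\Big)\ge\frac{\|L^{-1}\|}{2\sqrt\chi}.
$$
We also have $|z_i^TC(\lambda)z_i|\le\varepsilon_i^2/\gamma$ and $|z_i^TC(\theta_i)z_i|\le2\nu$. The difference of these two quadratic forms is $(\theta_i-\lambda)\|L^{-1}z_i\|^2$. Therefore
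$$
\mu:=\|C(\theta_i)-C(\lambda)\|=|\theta_i-\lambda|\,\|L^{-1}\|^2\le4\chi(\varepsilon_i^2/\gamma+2\nu).
$$
It follows that $C=C(\theta_i)$ has norm at most one and satisfies (5.1). Furthermore,
$$
|\omega_i-\varepsilon_i|\le\mu+\nu\le\tfrac14(\varepsilon_i+\mathrm{tol}).
$$
If $\omega_i\le\mathrm{tol}$, the algorithm stops with $\varepsilon_i\le2\,\mathrm{tol}$.

Otherwise $\varepsilon_i/2\le\omega_i\le2\varepsilon_i$, and
$$
\varphi\le17\chi(\nu+\omega_i^2/\gamma^2).
$$
Since $\omega_i\le b$, we have $\tau_i\le\omega_i$. The hypotheses on $\mathrm{tol}$ and $b$, together with (6.1), now give (5.2), and in case (b) also (5.10). Moreover,
$$
\omega_iE_{M-1}(\Omega)\le\omega_i\,\mathrm{tol}\le\gamma\tau_i/K.
$$
Hence Theorem 5.4 applies. Put $\gamma'=1$ in case (a) and $\gamma'=\gamma$ in case (b). The number $m_i$ of inner steps and the new error satisfy
$$
m_i\le2+\frac1g\log\frac{K\Gamma\omega_i}{\gamma'\tau_i},\qquad
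\varepsilon_{i+1}\le K\sigma\tau_i+\mu+\nu\le2K\sigma\tau_i. \tag{6.3}
$$
If $\tau_i=\mathrm{tol}$, this is the asserted accuracy.

If $\tau_i>\mathrm{tol}$, then $\varepsilon_{i+1}\le\zeta_i\varepsilon_i$ and $\zeta_{i+1}\le\zeta_i^2$, where $\zeta_i=8K\sigma\varepsilon_i/b$. By (6.1), $\zeta_0\le\frac12$. Thus the errors decrease, the argument can be repeated, and $\zeta_i\le2^{-2^i}$. A solve takes place at step $i$ only if $\mathrm{tol}<\omega_i\le2\varepsilon_i\le\zeta_i$. This gives the bound on $J$.

Finally, $\omega_{i+1}\le4K\sigma\tau_i$ for consecutive solves. If $J\ge1$, it follows that
$$
\prod_{i<J}\frac{\omega_i}{\tau_i}\le\frac{\varepsilon_0}{\mathrm{tol}}\,(4K\sigma)^J.
$$
Summing the first inequality in (6.3) proves (6.2). □

Take $P=I$ and the smallest admissible tolerance. Under the hypotheses of the theorem, the Newton variant returns an eigenvector with backward error at most $K_*^2\nu$. This is a fixed multiple of the error of one step, regardless of the gap and of the loss of orthogonality. The CR method attains $O(M\nu/\gamma^2)$. Both bounds are linear in $\nu$, and neither involves the condition number of (2.1).

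The first term of (6.2) is the Chebyshev count for an unrestarted polynomial iteration on $C(\lambda)$, in exact arithmetic and with $\lambda$ known. For the smallest eigenvalue, this is the usual bound for the ideal preconditioned method that Knyazev [8] proposed as a benchmark. For fixed $\Omega$, the second term is $O((\log\log(1/\mathrm{tol}))^2)$.

## 7 Relations to other analyses.

In exact arithmetic, the inner MINRES iteration has been studied by Berns-Müller, Graham and Spence [1], Xue and Elman [22] and Jia [7]. Notay [12] analyzed the projected Newton equation with conjugate gradients. A geometric rate governed by the deflated spectrum is thus familiar. What Theorem 5.4 adds is that this rate survives in the computed, unprojected recurrences, including when the small eigenvalue of $C$ is below the rounding errors. Lemma 5.2(a) plays the part that the equivalence with Newton's method [19, Proposition 3.2] plays in exact arithmetic.

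Peters and Wilkinson [18] treat inverse iteration with a backward stable solver. Tisseur [21] treats Newton refinement of eigenpairs in floating-point arithmetic, under an assumption on the accuracy of the linear solver. Kressner, Ma and Shao [10] analyze rounding errors in preconditioned inverse iteration, which has no Krylov acceleration. MINRES-QLP [3] addresses ill-conditioned systems by changing the recurrences. Lemma 5.3 shows that the ordinary recurrences suffice for the systems and stopping tests considered here.

Lemma 4.1 belongs to the line of work of Paige and Greenbaum. Part (a) is Paige's relation [13, 14], and the proof of part (b) iterates his augmentation [15, 16]. Related liftings of the computed process are studied by Knyazev [9], and we do not claim the lifting principle as new. Finite precision Lanczos bounds for matrix functions are given in [2, 11]. Such results concern the tridiagonal matrix and combinations of Lanczos vectors. They do not by themselves control the MINRES updates for a numerically singular system.

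## 8 Conclusions.

We have proved local convergence of two inexact Rayleigh quotient-type methods in floating-point arithmetic, without reorthogonalization or projections. The bound on the total work has the exact-arithmetic Chebyshev count as its leading term, and the attainable residual is linear in the local rounding error.

The CR method analyzed here differs from the listing in [19, Appendix A] in three respects. It sets $\alpha_1=0$, it uses the symmetric Lanczos recurrence with the preconditioner in split form, and it stops on (2.2). Proposition 3.1 shows that the first change cannot simply be dropped.

We have not optimized the constants or the powers of $\gamma$ and $M$, and we report no numerical experiments. The analysis gives quadratic convergence of the outer iteration, which suffices for (6.2); cubic convergence is not claimed. Poor starting vectors are not covered, and neither are gaps too small for (6.1) to hold.

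## Appendix A

Quantities with index $0$ or $-1$ are zero, except that `cs(0) = cs(-1) = 1`.

```
Given a unit vector z, and tol, b
loop
    x = L \ z,   θ = (x'Ax)/(x'x),   C = C(θ)
    v(1) = z,   s = 0,   ζ = 1
    for k = 1, 2, ...
        q = C v(k) − β(k−1) v(k−1)
        α(k) = 0 if k = 1, otherwise α(k) = v(k)'q
        q = q − α(k) v(k),   β(k) = ‖q‖,   v(k+1) = q/β(k)
        if k = 1:
            if β(1) ≤ tol, return z
            τ = max(tol, β(1)²/b)
        r2 = sn(k−2) β(k−1)
        r1 = cs(k−1) cs(k−2) β(k−1) + sn(k−1) α(k)
        ξ  = −sn(k−1) cs(k−2) β(k−1) + cs(k−1) α(k)
        r0 = sqrt(ξ² + β(k)²),   cs(k) = ξ/r0,   sn(k) = β(k)/r0
        d(k) = (v(k) − r1 d(k−1) − r2 d(k−2))/r0
        CR:      t(k) = cs(k) ζ,   ζ = −sn(k) ζ
        Newton:  if k = 1:  t(1) = 1/r0,   d(1) = 0
                 else:      t(k) = −(r1 t(k−1) + r2 t(k−2))/r0
        s = s + t(k) d(k)
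        exit the inner loop if (2.2), respectively (2.3), holds
    end
    CR: w = s.     Newton: w = z + s/‖t‖².
    z = w/‖w‖
    if τ = tol, return z
end
```

## Appendix B

*Proof of Lemma 4.1.* Write $V=V_{m+1}$, $T=T_m$ and $F=[f_1,\dots,f_m]$. We regard $\mathbb R^m$ as a subspace of $\mathbb R^{m+1}$; it is invariant under upper triangular matrices. Identities involving $T$ or $F$ are understood on $\mathbb R^m$. Thus $CV=VT+F$, with $\|F\|\le\sqrt m\,\nu$.

(a) The matrix $\Delta=UT-TU$ is upper triangular, and
$$
\Delta_{jj}=\beta_jv_j^Tv_{j+1}-\beta_{j-1}v_{j-1}^Tv_j.
$$
For $i<j\le m$, inserting (4.1) into $v_i^TCv_j=v_j^TCv_i$ gives $\Delta_{ij}=v_j^Tf_i-v_i^Tf_j$. All entries are therefore bounded by $2\nu$, and $|\Delta_{11}|\le\nu$. This proves (a).

(b) Following [15], let $N=(I+U)^{-1}$ and $S=I-N$. The matrix $S$ is strictly upper triangular. From $V^TV=I+U+U^T$ we obtain
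$$
(VN)^TVN=N+N^T-N^TN=I-S^TS.
$$
Hence $\|S\|\le1$, $\|VN\|\le1$ and $\|N\|\le2$. Define
$$
W=[VN;\ VNS;\ \dots;\ VNS^m].
$$
The sum for $W^TW$ telescopes, and $S^{m+1}=0$, so $W^TW=I$. Since $Se_1=0$, we have $We_1=[z;0;\dots;0]$.

By (a), $ST-TS=TN-NT=N\Delta N$. Let $W_m$ hold the first $m$ columns of $W$, and let $G=(I\otimes C)W_m-WT$. Block $k$ of $G$, for $0\le k\le m$, is
$$
FNS^k+VN\Delta NS^k-\sum_{l=0}^{k-1}VNS^{k-1-l}(N\Delta N)S^l. \tag{B.1}
$$
The first two terms have norm at most $6m\nu$ together. Stacked over $k$, they contribute at most $6m\sqrt{m+1}\,\nu\le9m^2\nu$. For fixed $l$, the factors $VNS^{k-1-l}$ stack to a submatrix of $W$, which has norm at most one. The sums therefore contribute at most $m\|N\Delta N\|\le8m^2\nu$. Thus $\|G\|\le17m^2\nu$.

Applying (B.1) to $e_1$ gives
$$
Ge_1=[f_1+\Delta_{11}z;\ -\Delta_{11}z;\ 0;\dots;0],
$$
so $\|Ge_1\|\le3\nu$.

The matrix $W_m^TG$ is symmetric, since the leading $m\times m$ block of $T$ is symmetric. Consequently
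$$
H=-GW_m^T-W_mG^T(I-W_mW_m^T)
$$
is symmetric. It satisfies $HW_m=-G$ and $\|H\|\le\sqrt2\,\|G\|\le25m^2\nu$. Hence $(I\otimes C+H)W_m=WT$ and $\|H\tilde z\|=\|Ge_1\|\le3\nu$. □
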